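# The Trade-off Between Oracle Calls and Communication in Decentralized Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $V$ agents on a connected graph with $E$ edges. Each agent holds an average of $K$ convex $L$-smooth losses and a private nonsmooth regularizer. The accelerated method of Rajawat and Kumar reaches accuracy $\epsilon$ with $O(\sqrt{K(E+V(K+L))/\epsilon})$ oracle calls and $O((E+V(K+L))/\epsilon)$ communication rounds. We improve both bounds and determine which pairs of complexities are achievable. The smallest oracle complexity is of order $K+\sqrt{(K+V)L/\epsilon}$. For a budget $Q$ between this value and $\sqrt{VKL/\epsilon}$, the optimal number of rounds is of order $E/\epsilon+VL/(Q\epsilon)$. For larger budgets the second term disappears. The upper and lower bounds hold on every connected graph. They match up to logarithmic factors and, in the second term only, an arbitrarily small power of $V$.

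## 1. Introduction

A network that learns from locally stored data pays for gradient evaluations and for messages. These costs are linked, because an agent can save computation by using its neighbors' samples only if it communicates with them often enough. This paper quantifies that link for the problem

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^V\big(f_i(x)+h_i(x)\big),\qquad f_i=\frac1K\sum_{k=1}^K f_{ik},\tag{1}$$

where the smooth losses $f_{ik}$ and the regularizer $h_i$ are private to node $i$.

Rajawat and Kumar [1] proposed the accelerated variance-reduced primal-dual method ASVR-PD for (1). Lan, Ouyang and Zhou [2] later made the gradient complexity independent of the graph, without exploiting the finite sums. For smooth, strongly convex finite sums, accelerated decentralized methods are given in [3, 4, 5], and [6] allows a regularizer. The method of [5] attains the centralized number of gradient evaluations up to logarithms. The communication bounds in [3–6] grow with the square root of a condition number of the losses and deteriorate on poorly connected graphs.

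Two works on server-based models are also close to ours. Lee et al. [7] save rounds by letting the machines take turns on randomly allocated data. Woodworth et al. [8] determine the complexity of intermittent communication for identical objectives and an oracle with bounded variance. There, mini-batching or working alone is essentially optimal. We show that finite sums admit a continuum of optimal strategies between these two.

Our main result is the full trade-off between oracle complexity and communication complexity for (1), summarized in Table 1. To our knowledge, the term $VL/(Q\epsilon)$ is new, both as an upper bound and as a lower bound. It involves neither the diameter nor the spectral gap, so a path supports almost the same parallel speedup per round as a complete graph.

**Table 1.** Complexities for $V\le K\le L/\epsilon$ and $\epsilon\le1$, with initialization constants suppressed as in [1]. The last three rows omit logarithms. In the last two, the second communication term carries a factor of at most $V^{1/\ell}$, for any fixed $\ell$. Theorem 2 matches these three rows.

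| Algorithm | Oracle complexity | Communication complexity |
|---|---|---|
| ASVR-PD [1] | $\sqrt{K(E+V(K+L))/\epsilon}$ | $(E+V(K+L))/\epsilon$ |
| Sliding [2], regular graphs | $K\sqrt{VL/\epsilon}$ | $E/\epsilon+\sqrt{VL/\epsilon}$ |
| Theorem 1(b) | $\sqrt{VKL/\epsilon}$ | $E/\epsilon$ |
| Theorem 1(a) | $Q$ | $E/\epsilon+VL/(Q\epsilon)$ |
| Theorem 1(a), smallest $Q$ | $\sqrt{KL/\epsilon}$ | $E/\epsilon+V\sqrt{L/(K\epsilon)}$ |

The algorithm nests accelerated proximal point steps [11] and subsamples the data more sparsely at each level. It uses the SVRG correction [12], sampled proximal problems [13], accelerated stochastic approximation [14], and Chebyshev polynomials [16]. Two observations make the nesting efficient. First, a sampled proximal step is biased, but it is an unbiased gradient step on a nearby convex function, so the bias does not accumulate. Second, the influence of one sample is bounded in $\ell_1$ over the nodes, so its noise can be averaged over the graph despite the private regularizers.

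Section 2 develops one level of the algorithm, and Section 3 assembles the levels. Section 4 proves the lower bounds. Appendix A removes the logarithmic factors at high accuracy.

*Notation.* We write $X=(x_1,\dots,x_V)$. A $V\times V$ matrix $H$ acts on the node index, and $\|X\|_H^2=\sum_{i,j}H_{ij}\langle x_i,x_j\rangle$. The Bregman divergence of $f$ is $D_f$. The graph has $V\ge2$ nodes, edge set $\mathcal E$, neighborhoods $\mathcal N_i$ and degrees $d_i$.

## 2. Decentralized Multilevel Algorithm

**Assumption 1.** Every $f_{ik}:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth. Every $h_i$ is proper, closed and convex.

**Assumption 2.** There are $x^\star$, $v_i^\star\in\partial h_i(x^\star)$ and multipliers $\lambda^\star_{ij}=-\lambda^\star_{ji}$ with $\nabla f_i(x^\star)+v_i^\star=\sum_{j\in\mathcal N_i}\lambda_{ij}^\star$. For known $R,B>0$, the starting points and multipliers satisfy $\|x_i^0-x^\star\|\le R$ and $\|\lambda_{ij}^\star\|\le B$.

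The initialization condition of [1], with constant $W_1$, gives $R=B=\sqrt{W_1}$ once the initial multipliers are absorbed into the $h_i$ as linear terms. We drop the bound that [1] places on the initial Bregman divergence.

Let $\Phi(X)=\sum_i(f_i+h_i)(x_i)$, $X^\star=(x^\star,\dots,x^\star)$ and $\Phi^\star=\Phi(X^\star)$. Accuracy is measured in [1] by

$$\Delta(X)=\sum_iD_{f_i+h_i}(x_i,x^\star)=\Phi(X)-\Phi^\star-\sum_{(i,j)\in\mathcal E}\langle\lambda_{ij}^\star,x_i-x_j\rangle\ge0.$$

Our lower bounds concern $\Delta$. Our upper bounds control the larger quantity $\operatorname{Err}(X)=\Delta(X)+B\sum_{\mathcal E}\|x_i-x_j\|$, which satisfies

$$|\Phi(X)-\Phi^\star|\le\operatorname{Err}(X)\le\Phi(X)-\Phi^\star+2B\sum_{\mathcal E}\|x_i-x_j\|.\tag{2}$$

An algorithm with $T$ communication rounds has $T+1$ local phases. During a phase, each node queries values and gradients of its components at arbitrary points. The *oracle complexity* $Q$ is the sum, over phases, of the largest number of queries made by a node. Thus simultaneous queries count once, as in [1]. Nodes access $h_i$ through its proximal operator. These accesses are free, but their number must be bounded independently of $n$. Throughout,

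$$\kappa=\frac{LR^2}{\epsilon}\ge1,\qquad Q_0=K+\sqrt{(K+V)\kappa}.$$

### 2.1. The generic stage

Give edge $(i,j)$ the weight $c_{ij}=1/d_i+1/d_j+V/E$. This is a variant of the minimum-degree weighting of [17]. Let $\mathcal L$ be the weighted Laplacian, $w_i=\sum_{j\in\mathcal N_i}c_{ij}$ and $W=\operatorname{diag}(w_i)$. Then

$$w_i\ge1,\qquad\sum_iw_i=4V,\qquad\mathcal L\preceq2W.$$

Fix parameters $0<\mu_0\le\rho\le\min\{\bar\rho,L\}$, to be chosen in Section 3, and set

$$\Theta=\frac{4(L+\bar\rho)}{\mu_0},\quad\delta=\frac1{20\Theta},\quad\theta=10^{-4},\quad\gamma(\mu)=\frac6{\sqrt{\mu\rho}},\quad m(\mu)=\Big\lceil\frac{L\gamma(\mu)}\theta\Big\rceil.$$

Let $\mathcal P(\mu)$ be the class of functions

$$F(X)=f(X)+\sum_i\phi_i(x_i)+\frac{\bar\rho}2\|X\|_{\mathcal L}^2+\frac\mu2\|X\|_W^2,\qquad f(X)=\sum_i\frac1m\sum_{k=1}^mf_{ik}(x_i).$$

Here the $f_{ik}$ are any $m$ components of node $i$, with repetitions allowed. The function $\phi_i$ is $h_i$ plus a known affine function and a known nonnegative multiple of $\|\cdot\|^2$. Denote the minimizer by $X_F$ and the minimum by $F^\star$. A *solver* for $\mathcal P(\mu)$ maps $F$ and any starting point $X$ to a point $X^+$ with

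$$\mathbb E\|X^+-X_F\|_W^2\le\delta^2\|X-X_F\|_W^2.$$

We build a solver for $\mathcal P(\mu)$ from a solver $\operatorname{Solve}'$ for $\mathcal P(\mu')$, where $\mu_0\le\mu\le\mu'\le4L$. The construction uses a model $F_S$ of $F$ and a preconditioner $\Pi$. It has two modes.

*Full mode.* Take $F_S=F$ and $\Pi=(\mu W)^{-1}$.

*Sampled mode,* for $\rho/V^2\le\mu\le\rho$. Given a snapshot $\tilde X$, each node draws $m'=m(\mu')$ independent uniform indices $k_{ij}$. Let $F_S$ be $F$ with $f$ replaced by

$$f_S(X)=\langle\nabla f(\tilde X),X\rangle+\sum_i\sum_{j=1}^{m'}\frac1{m'}\Big[f_{ik_{ij}}(x_i)-\langle\nabla f_{ik_{ij}}(\tilde x_i),x_i\rangle\Big].\tag{3}$$

Thus $\mathbb EF_S=F$. With $H=\mu W+\rho\mathcal L$, choose a symmetric $\Pi$ such that $H^{-1}\preceq\Pi\preceq2H^{-1}$.

Such a $\Pi$ can be applied in $O(\sqrt{\rho/\mu})$ rounds. The spectrum of $W^{-1}H$ lies in $[\mu,\mu+2\rho]$. A scaled Chebyshev polynomial $r$ of degree $O(\sqrt{\rho/\mu})$ has $r(0)=1$ and $|r|\le1/3$ there. Take $\Pi=p(W^{-1}H)W^{-1}$ with $p(t)=3(1-r(t))/(2t)$.

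If $1/\chi$ is the smallest positive eigenvalue of $W^{-1}\mathcal L$, then $O(\sqrt\chi\log\Theta)$ rounds also suffice. For this, take $r(t)=(1-t/\mu)r_1(t)$, where $r_1(0)=1$ and $|r_1|\le\mu/(6\rho)$ on $[\mu+\rho/\chi,\mu+2\rho]$.

In both modes, put

$$b=\sqrt{\mu'/\mu},\quad J=\lceil24b\rceil,\quad\alpha_t=\frac t{12b^2},\quad A_t=\frac{t(t+1)}{24b^2},\quad M^{-1}=\Pi+(\mu'W)^{-1}.$$

> **Algorithm 1.** One stage for $F\in\mathcal P(\mu)$, started at $Y^0$
>
> 1. Apply $\operatorname{Solve}'$ to $F+\frac{\mu'}2\|\cdot-Y^0\|_W^2$, starting at $Y^0$, to obtain $\tilde X$. Evaluate all component gradients at $\tilde X$. Set $U^0=Y^0$.
> 2. For $t=1,\dots,J$:
>    - Set $Z^t=(A_{t-1}Y^{t-1}+\alpha_tU^{t-1})/A_t$ and draw a fresh sample $S$.
>    - Apply $\operatorname{Solve}'$ to $F_S+\frac{\mu'}2\|\cdot-Z^t\|_W^2$, starting at $Z^t$, to obtain $\hat X$.
>    - Set $\hat G=\mu'W(Z^t-\hat X)$ and $U^t=U^{t-1}-\alpha_tM^{-1}\hat G$.
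>    - Set $Y^t=Z^t+(\alpha_t/A_t)(U^t-U^{t-1})$.
> 3. Return $Y^J$.

The subproblems belong to $\mathcal P(\mu')$, because the affine terms and $\frac\mu2\|X\|_W^2$ can be absorbed into the $\phi_i$.

### 2.2. Complexity analysis: preliminaries

We will use the standard inequality $\|\nabla g(x)-\nabla g(y)\|^2\le2LD_g(x,y)$ for convex $L$-smooth $g$. The first lemma explains why the topology drops out of the trade-off.

**Lemma 1.** If $\mu\ge\rho/V^2$, every diagonal entry of $(\mu W+\rho\mathcal L)^{-1}$ is at most $\gamma(\mu)$.

*Proof.* The reciprocal of the $i$-th entry is the minimum of $\mu\|y\|_W^2+\rho\|y\|_{\mathcal L}^2$ over $y\in\mathbb R^V$ with $y_i=1$. For such $y$, let $\mathcal U=\{j:y_j>1/2\}$ and $u=|\mathcal U|$, so that $\|y\|_W^2\ge u/4$. If $u=V$, the objective is at least $\mu V/4\ge\sqrt{\mu\rho}/4$.

Otherwise, take a shortest path $i=j_0,\dots,j_r$ to the complement of $\mathcal U$, and put $j=j_{r-1}$. All neighbors of $j_0,\dots,j_{r-2}$ lie in $\mathcal U$, and no node is adjacent to more than three nodes of a shortest path. The degrees of $j_0,\dots,j_{r-2}$ therefore sum to at most $3u$. Cauchy–Schwarz along the path gives $|1-y_j|\le\sqrt{3u}\,\|y\|_{\mathcal L}$.

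Node $j$ has $a\ge1$ neighbors outside $\mathcal U$, and $d_j\le a+u-1$. The edges to these neighbors have total weight at least $a/d_j\ge1/u$. Hence $y_j-1/2\le\sqrt u\,\|y\|_{\mathcal L}$.

Adding the two estimates yields $\|y\|_{\mathcal L}^2\ge1/(30u)$. The objective is then at least $\mu u/4+\rho/(30u)\ge\sqrt{\mu\rho}/6$. ∎

The next lemma bounds the effect of a perturbation at one node. Its first inequality is a discrete, vector-valued form of the classical $L^1$ contraction for semilinear elliptic equations [18].

**Lemma 2.** Let $\phi$ be proper, closed, convex and separable over nodes, and let $\mu'\ge\rho/V^2$. Fix a node $i$. For $p\in\mathbb R^n$, let $X(p)$ minimize $\phi(X)+\frac12\|X\|^2_{\mu'W+\bar\rho\mathcal L}+\langle p,x_i\rangle$. Then $U=X(p)-X(0)$ satisfies

$$\mu'\sum_lw_l\|u_l\|\le\|p\|,\qquad\mu'\|U\|_W^2\le\gamma(\mu')\|p\|^2.$$

*Proof.* Subtracting the optimality conditions gives

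$$a_l+\mu'w_lu_l+\bar\rho(\mathcal LU)_l=-p\,\mathbf 1_{l=i},\qquad\langle a_l,u_l\rangle\ge0.$$

Let $s_l=u_l/\|u_l\|$, with $s_l=0$ if $u_l=0$. Take the inner product of the $l$-th equation with $s_l$ and sum over $l$. The Laplacian contributes $\bar\rho\sum_{\mathcal E}c_{lj}\langle s_l-s_j,u_l-u_j\rangle\ge0$, which proves the first inequality.

For the second, use $u_l$ in place of $s_l$ and put $H'=\mu'W+\rho\mathcal L$. By Lemma 1,

$$\|U\|_{H'}^2\le\|p\|\|u_i\|\le\|p\|\sqrt{\gamma(\mu')}\,\|U\|_{H'}.\qquad∎$$

### 2.3. Analysis of Algorithm 1

Define the Moreau envelope $\psi(Z)=\min_X\{F(X)+\frac{\mu'}2\|X-Z\|_W^2\}$, with minimizer $P(Z)$. Define $\psi_S$ and $P_S$ from $F_S$ in the same way. For a fixed snapshot, let $\bar\psi=\mathbb E_S\psi_S$. This function is convex and $\mu'$-smooth in the $W$-norm. The vector

$$G_S(Z)=\mu'W(Z-P_S(Z))$$

is an unbiased estimate of $\nabla\bar\psi(Z)$. Also put

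$$\sigma^2(X)=\sum_i\frac1m\sum_k\|\nabla f_{ik}(x_i)-\nabla f_{ik}(x_{F,i})\|^2,\qquad\omega=\frac{\theta\sigma^2(\tilde X)}L.$$

Optimality of $X_F$ gives $\sigma^2(X)\le2LD_f(X,X_F)\le2L(F(X)-F^\star)$.

**Lemma 3.** In either mode, for every $Z$ there is $d(Z)\ge0$ such that

$$\bar\psi(Z)-F^\star+\omega\ge\tfrac12(\psi(Z)-F^\star),\tag{4}$$

$$\bar\psi(Z)+\langle\nabla\bar\psi(Z),X_F-Z\rangle\le F^\star-d(Z),\tag{5}$$

$$\mathbb E\|G_S(Z)-\nabla\bar\psi(Z)\|_{M^{-1}}^2\le12b\theta\,d(Z)+6b\omega.\tag{6}$$

*Proof.* In full mode $\bar\psi=\psi$, and $d=0$ works. Consider sampled mode. Write $P=P(Z)$, $P_S=P_S(Z)$ and $H'=\mu'W+\rho\mathcal L$.

The function minimized in $\psi_S(Z)$ is $1$-strongly convex in the $H'$-norm. At $P$ it has value $\psi(Z)+(f_S-f)(P)$ and subgradient $\xi=\nabla(f_S-f)(P)$. Hence $\bar\psi(Z)\ge\psi(Z)-\frac12\mathbb E\|\xi\|^2_{H'^{-1}}$. The blocks of $\xi$ are independent and centered, so Lemma 1 gives

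$$\mathbb E\|\xi\|_{H'^{-1}}^2\le\frac{\gamma(\mu')}{m'}\big(2\sigma^2(P)+2\sigma^2(\tilde X)\big)\le4\theta(\psi(Z)-F^\star)+2\omega.$$

This proves (4).

Since $G_S\in\partial F_S(P_S)$,

$$\psi_S(Z)+\langle G_S,X_F-Z\rangle\le F_S(P_S)+\langle G_S,X_F-P_S\rangle\le F_S(X_F)-D_{f_S}(X_F,P_S).$$

Taking expectations proves (5) with $d(Z)=\mathbb ED_{f_S}(X_F,P_S)$.

For (6), define $G^{ij}$ like $G_S$, but with the $(i,j)$ bracket deleted from (3). It does not depend on $k_{ij}$. The Efron–Stein inequality [19, Theorem 3.1], applied to each coordinate of $M^{-1/2}G_S$, gives

$$\mathbb E\|G_S-\mathbb EG_S\|^2_{M^{-1}}\le\sum_{i,j}\mathbb E\|G_S-G^{ij}\|^2_{M^{-1}}.$$

The point $P_S$ remains optimal if the $(i,j)$ term is replaced by $\langle p_{ij},x_i\rangle$, where

$$p_{ij}=\frac1{m'}\big(\nabla f_{ik_{ij}}((P_S)_i)-\nabla f_{ik_{ij}}(\tilde x_i)\big).$$

Thus $G^{ij}-G_S=\mu'WU$, with $U$ as in Lemma 2 for $p=p_{ij}$. The diagonal entries of $\Pi$ are at most $2\gamma(\mu)=2b\gamma(\mu')$. The triangle inequality over nodes and Lemma 2 yield

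$$\|\mu'WU\|_{M^{-1}}^2\le2b\gamma(\mu')\Big(\mu'\sum_lw_l\|u_l\|\Big)^2+\mu'\|U\|_W^2\le3b\gamma(\mu')\|p_{ij}\|^2.$$

Adding and subtracting the gradients at $X_F$ gives

$$\mathbb E\sum_{i,j}\|p_{ij}\|^2\le\frac{4Ld(Z)+2\sigma^2(\tilde X)}{m'}.$$

Now (6) follows from $\gamma(\mu')/m'\le\theta/L$. ∎

**Lemma 4.** Algorithm 1 satisfies $\mathbb E\psi(Y^J)-F^\star\le\frac12(\psi(Y^0)-F^\star)$. Consequently, $O(\log\Theta)$ consecutive stages form a solver for $\mathcal P(\mu)$.

*Proof.* In both modes $(\mu W+\bar\rho\mathcal L)^{-1}\preceq\Pi\preceq2(\mu W)^{-1}$. Therefore

$$M\preceq\mu'W\preceq3b^2M,\qquad\tfrac12\|Z-X_F\|_M^2\le\psi(Z)-F^\star\le\tfrac{\mu'}2\|Z-X_F\|_W^2.\tag{7}$$

The lower bound on $\psi$ follows by inserting $F(X)-F^\star\ge\frac12\|X-X_F\|^2_{\Pi^{-1}}$ into its definition.

Let $\Gamma=\psi(Y^0)-F^\star$. Both $F(P(Y^0))-F^\star$ and $\frac{\mu'}2\|P(Y^0)-Y^0\|_W^2$ are at most $\Gamma$. The guarantee of $\operatorname{Solve}'$ then gives

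$$\mathbb E\sigma^2(\tilde X)\le4L\Gamma+4L^2\delta^2\Gamma/\mu'\le5L\Gamma,$$

so $\mathbb E\omega\le5\theta\Gamma$. Condition on $\tilde X$ and define

$$\Upsilon_t=A_t\big(\bar\psi(Y^t)-F^\star+\omega\big)+\tfrac12\|U^t-X_F\|_M^2.$$

Both terms are nonnegative by (4).

Condition further on the past at step $t$. Let $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ refer to $M^{-1}$, and put

$$g=\nabla\bar\psi(Z^t),\qquad s^2=\mathbb E\|G_S-g\|_*^2,\qquad e=\hat G-G_S.$$

Since $\operatorname{Solve}'$ starts at $Z^t$, its guarantee and (7) imply $\mathbb E\|e\|_*^2\le3b^2\delta^2(\|g\|_*^2+s^2)$.

The function $\bar\psi$ is $3b^2$-smooth in the $M$-norm, and $3b^2\alpha_t^2\le A_t/2$. Hence

$$A_t\bar\psi(Y^t)\le A_t\bar\psi(Z^t)-\alpha_t^2\langle g,\hat G\rangle_*+\tfrac14\alpha_t^2\|\hat G\|_*^2.$$

Convexity and (5) give

$$A_t\bar\psi(Z^t)\le A_{t-1}\bar\psi(Y^{t-1})+\alpha_t\big(F^\star-d(Z^t)+\langle g,U^{t-1}-X_F\rangle\big).$$

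Expanding $\|U^t-X_F\|_M^2$ and using $\mathbb EG_S=g$, we obtain

$$\mathbb E\Upsilon_t-\Upsilon_{t-1}\le\alpha_t(\omega-d(Z^t))-\alpha_t\mathbb E\langle e,U^{t-1}-X_F\rangle+\alpha_t^2\,\mathbb E\big[\tfrac34\|\hat G\|_*^2-\langle g,\hat G\rangle_*\big].$$

By Young's inequality,

$$-\alpha_t\langle e,U^{t-1}-X_F\rangle\le\frac{\Upsilon_{t-1}}J+\frac J2\alpha_t^2\|e\|_*^2,$$

$$\tfrac34\|\hat G\|_*^2-\langle g,\hat G\rangle_*\le-\tfrac18\|g\|_*^2+\tfrac52\|G_S-g\|_*^2+\tfrac52\|e\|_*^2.$$

Since $J\le25b$ and $b^2\le\Theta$, we have $\frac{J+5}2\cdot3b^2\delta^2\le\frac18$. The terms in $\|g\|_*^2$ can therefore be dropped, leaving

$$\mathbb E\Upsilon_t\le(1+1/J)\Upsilon_{t-1}+\alpha_t\big(\omega-d(Z^t)+3\alpha_ts^2\big).$$

By (6), $3\alpha_ts^2\le75\theta d(Z^t)+38\omega$. Thus $\mathbb E\Upsilon_t\le(1+1/J)\Upsilon_{t-1}+39\alpha_t\omega$. Iterating, and using (4) and $A_J\ge24$, gives

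$$\mathbb E\psi(Y^J)-F^\star\le\frac{2\,\mathbb E\Upsilon_J}{A_J}\le6\Big(\frac1{24}+195\theta\Big)\Gamma\le\frac\Gamma2.$$

By (7), $\lceil\log_2(3b^2/\delta^2)\rceil$ stages form a solver. ∎

## 3. Algorithm Variants

### 3.1. The last and the first level

The recursion ends once the regularization dominates either the losses or the coupling. We use two published results.

- For a convex composite function whose smooth part is $\beta$-smooth, $j$ accelerated proximal gradient steps from $x$ leave a gap of at most $2\beta\|x-x^\star\|^2/(j+1)^2$ [20, Theorem 4.4].
- For an average of $m$ convex $L$-smooth functions plus a $\mu$-strongly convex proximal term, Katyusha reduces the expected gap by a factor $a\ge2$ using $O((m+\sqrt{mL/\mu})\log a)$ gradients [15, Theorem 2.1].

**Lemma 5.** For $\mu=4\min\{L,\bar\rho\}$, the class $\mathcal P(\mu)$ has a solver using $O((m+\sqrt{mL/\mu})\log^2\Theta)$ oracle calls and $O(\sqrt{\bar\rho/\mu}\log\Theta)$ rounds.

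*Proof.* Let $q=\frac{\bar\rho}2\|\cdot\|_{\mathcal L}^2$ if $\bar\rho\le L$, and $q=f$ otherwise. In both cases $q$ is $(\mu/2)$-smooth in the $W$-norm. The map

$$\mathcal T(X)=\arg\min_Y\{(F-q)(Y)+\langle\nabla q(X),Y\rangle\}$$

is therefore $\frac12$-Lipschitz, and it fixes $X_F$. Evaluate it with mean squared error at most $\frac1{36}\|X-\mathcal T(X)\|_W^2$. The root mean squared distance to $X_F$ then contracts by $\frac12+\frac16\cdot\frac32=\frac34$. So $O(\log\Theta)$ evaluations suffice.

If $\bar\rho\le L$, one round splits an evaluation into local problems. Each node takes one proximal gradient step and then runs Katyusha, using $O((m+\sqrt{mL/\mu})\log\Theta)$ calls. Otherwise, an evaluation needs $m$ calls, followed by $O(\sqrt{\bar\rho/\mu})$ accelerated proximal gradient steps in the $W$-norm. Each of these steps costs one round. ∎

**Lemma 6.** Let $\mu_0=\epsilon/(VR^2)=L/(V\kappa)$ and $\bar\rho\ge\mu_0(EBR/\epsilon)^2$. One call to a solver for $\mathcal P(\mu_0)$, followed by one proximal gradient step, gives $\mathbb E\operatorname{Err}\le5\epsilon$.

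*Proof.* Take $F=\Phi+\frac{\bar\rho}2\|\cdot\|_{\mathcal L}^2+\frac{\mu_0}2\|\cdot-X^0\|_W^2$. Then $F^\star\le F(X^\star)\le\Phi^\star+2\epsilon$. Since $\bar\rho c_{ij}\ge EB^2/\epsilon$,

$$\tfrac12\bar\rho c_{ij}\|x_i-x_j\|^2\ge2B\|x_i-x_j\|-2\epsilon/E.$$

Together with (2), this gives

$$\operatorname{Err}(X)+\tfrac{\mu_0}2\|X-X^0\|_W^2\le F(X)-F^\star+4\epsilon.$$

In particular, $\|X_F-X^0\|_W^2\le8\epsilon/\mu_0$. Start the solver at $X^0$. After a proximal gradient step in the $W$-norm, the expected gap is at most $\frac12(L+2\bar\rho)\delta^2\cdot8\epsilon/\mu_0\le\epsilon$. ∎

### 3.2. The achievable complexities

**Theorem 1.** Let Assumptions 1 and 2 hold on any connected graph, and fix an integer $\ell\ge1$. Let $\tilde O$ hide a factor $\big(C\log(V\kappa+EBR/\epsilon)\big)^{\ell+4}$, where $C$ is an absolute constant. Each of the following budgets suffices for $\mathbb E\operatorname{Err}\le\epsilon$.

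**(a)** For any $Q\ge Q_0$, a total of $\tilde O(Q)$ oracle calls and

$$\tilde O\left(\frac{EBR}\epsilon+\nu^{1/\ell}\Big(1+\frac{V\kappa}Q\Big)\right)\text{ rounds},\qquad\nu=\max\Big\{1,\frac{VK\kappa}{Q^2}\Big\}\le V.$$

The factor $\nu^{1/\ell}$ may be replaced by $\sqrt\chi$.

**(b)** A total of $\tilde O(K+\sqrt{VK\kappa})$ oracle calls and $\tilde O(1+EBR/\epsilon)$ rounds.

*Proof.* It suffices to reach accuracy $5\epsilon$, since $(\epsilon,Q)$ can be replaced by $(\epsilon/5,3Q)$. We construct the solver required by Lemma 6.

(a) Choose

$$\rho=\mu_0\max\{1,V\kappa/Q\}^2,\qquad\bar\rho=\rho+\mu_0(EBR/\epsilon)^2.$$

Since $Q^2\ge V\kappa$, we have $\rho\le L$. Define the levels

$$\mu_k=\rho\,\nu^{-2(\ell+1-k)/\ell}\quad(1\le k\le\ell+1),\qquad\mu_{\ell+2}=4\min\{L,\bar\rho\}.$$

Since $Q\ge K$, we have $\mu_1=\min\{\rho,\mu_0Q^2/K^2\}\ge\mu_0$. Since $\nu\le V$, we also have $\mu_1\ge\rho/V^2$. Use full mode at level $0$, sampled mode at levels $1,\dots,\ell+1$, and Lemma 5 at level $\ell+2$. Write $b_k=\sqrt{\mu_{k+1}/\mu_k}$ and $m_k=m(\mu_k)$.

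*Oracle calls.* Let $C_k(m)$ be the cost of the level-$k$ solver on $m$ components per node. For $1\le k\le\ell+1$,

$$C_k(m)\le O(\log\Theta)\big[m+C_{k+1}(m)+b_kC_{k+1}(m_{k+1})\big].$$

Lemma 5 gives $C_{\ell+2}(m)=\tilde O(m+m_{\ell+2})$, because $\mu_{\ell+2}\ge\rho$. Moreover, $L\gamma(\mu_{k+1})\ge3$, so rounding is harmless and $b_km_{k+1}=O(m_k)$. Induction gives $C_k(m)=\tilde O(m+m_k)$. The total is $\tilde O(b_0K+b_0m_1)=\tilde O(Q)$, since

$$b_0K\le Q,\qquad b_0m_1=O(L/\sqrt{\mu_0\rho})=O(Q).$$

*Rounds.* Level $k$ is invoked $\tilde O(\sqrt{\mu_k/\mu_0})$ times. The last level therefore uses

$$\tilde O(\sqrt{\bar\rho/\mu_0})=\tilde O(1+V\kappa/Q+EBR/\epsilon)$$

rounds in total. The same bound covers the preconditioner at level $\ell+1$, which costs $O(1)$ rounds per use. For $1\le k\le\ell$, the preconditioner at level $k$ uses

$$\tilde O\big(\sqrt{\mu_{k+1}/\mu_0}\,\sqrt{\rho/\mu_k}\big)=\tilde O\big(\nu^{1/\ell}\sqrt{\rho/\mu_0}\big)$$

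rounds. Level $0$ needs no communication of its own. For the alternative bound, take $\ell=1$ and use the preconditioner of degree $O(\sqrt\chi\log\Theta)$ at level $1$.

Each of the $\ell+2$ reductions contributes one logarithm, and Lemma 5 contributes at most two.

(b) Put $\tau=1+EBR/\epsilon$. If $\tau\ge\sqrt{V\kappa/K}$, apply (a) with $Q=K+\sqrt{2VK\kappa}$, for which $\nu=1$.

Otherwise, take $\rho=\mu_0$ and $\bar\rho=\mu_0\tau^2\le L$. Use full mode to pass directly from $\mu_0$ to $4\bar\rho$, and apply Lemma 5. This takes $\tilde O(\tau)$ rounds and

$$\tilde O\big(\tau K+\tau\sqrt{KL/\bar\rho}\big)=\tilde O(\sqrt{VK\kappa})$$

oracle calls. ∎

## 4. Lower Bounds

We now show that every term in Theorem 1 is needed. Parts (a) and (b) below adapt known arguments [9, 10, 24] to the criterion $\Delta$. Part (c) establishes the trade-off. Its proof hides the links of a chain at random, an idea used for stochastic oracles in [8, 21].

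**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Fix any connected graph and any parameters with $\kappa\ge C$. Suppose a randomized algorithm uses at most $Q$ oracle calls and $T$ rounds, and achieves $\mathbb E\Delta\le\epsilon$ on all instances, of all dimensions, that satisfy Assumptions 1 and 2. Then:

**(a)** $Q\ge cQ_0$.

**(b)** $T+1\ge cEBR/\epsilon$.

**(c)** If $Q\le c\sqrt{VK\kappa}$, then $T+1\ge cV\kappa/(Q\log(2V))$. This holds even when $h_i=0$ and all the averages $f_i$ coincide.

*Proof.* All instances start at $X^0=0$.

*Step 1: a chain.* Take an even $J\ge2$ and an integer $g\ge1$. Put

$$a=J^{-1/2},\qquad\eta=\frac1{8J^2},\qquad\zeta=\frac1{100gJ^3}.$$

Split $x$ into $J$ blocks $x_{(s)}\in\mathbb R^p$, and draw $v_1,\dots,v_J$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. Let $t_0=a$, $t_s=\langle v_s,x_{(s)}\rangle$ and $r(x)=\zeta\sqrt{1+\|x\|^2}$. Define

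$$u_s=t_{s-1}-t_s-2r,\qquad\varphi_s=\tfrac12(u_s)_+^2,\qquad\varphi=\sum_{s=1}^J\varphi_s+\frac\eta2\|x\|^2.$$

We call $\varphi_s$ the $s$-th *link*. Its gradient is locally Lipschitz, and almost everywhere

$$\nabla^2\varphi_s=\mathbf 1_{u_s>0}\nabla u_s\nabla u_s^\top-2(u_s)_+\nabla^2r.$$

We have $(u_s)_+\le\sqrt{2(1+\|x\|^2)}$ and $0\preceq\nabla^2r\preceq\zeta(1+\|x\|^2)^{-1/2}I$. Also $\sum_s\langle\nabla u_s,y\rangle^2\le(8+8J\zeta^2)\|y\|^2$. Since $3J\zeta\le\eta/(4g)$, every set $\mathcal I$ of links satisfies

$$-\frac\eta{4g}I\preceq\sum_{s\in\mathcal I}\nabla^2\varphi_s\preceq9I.\tag{8}$$

In particular, $\varphi$ is $(\eta/2)$-strongly convex.

All links vanish at $(av_1,\dots,av_J)$, so $\min\varphi\le\eta/2$. The minimizer $x^\circ$ therefore has $\|x^\circ\|\le1$ and $\sum_s(u_s(x^\circ))_+\le\sqrt{J\eta}=a/\sqrt8$. Telescoping gives $t_s(x^\circ)\ge a/2$ for every $s$. It follows that

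$$|t_s(x)|\le\zeta\|x\|\ \text{ for all }s>J/2\quad\Longrightarrow\quad\|x-x^\circ\|^2\ge\tfrac1{32}.\tag{9}$$

This is immediate if $\|x\|>2$. Otherwise, each of the last $J/2$ blocks contributes at least $a^2/16$.

*Step 2: reference runs.* We will compare the algorithm with a reference run on truncated functions. In that run each node has a *level* $k$, and its answers so far involve only $v_1,\dots,v_k$. Levels never decrease, and a node that receives a message has at least the level of the sender.

Consider a point $x$ produced by a node at a given step. The event that its level is below $s$, and the value of $x$ on that event, do not depend on $v_s$. By Hoeffding's inequality, this event occurs together with $|t_s(x)|>\zeta\|x\|$ with probability at most $2e^{-p\zeta^2/2}$.

The number of queries, proximal points and outputs is bounded independently of $p$. For large $p$, the following event therefore has probability at least $3/4$: each of these points, if produced at level $k$, has $|t_s(x)|\le\zeta\|x\|$ for all $s>k$. On this event, all links with $s\ge k+2$ vanish near the point. Our reference runs omit only such links, so on this event they coincide with the true runs.

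*Step 3: hiding the links.* Let $g\le K$. At each node form $g$ disjoint groups of $\lfloor K/g\rfloor$ components, and put $w=\lfloor K/g\rfloor/K\ge1/(2g)$. Assign each link to a uniformly random group, independently over links and nodes. A component is $\frac{w\eta}2\|x\|^2$ plus the links assigned to its group, if it has one.

By (8), the components are convex and $10$-smooth. Their average at every node is $w\varphi$. Rescale each component $f$ to $\frac{LR^2}{10}f(x/R)$ and set $h_i=0$. Both assumptions then hold, with zero multipliers.

In the reference run, all levels start at $0$. A query at level $k$ is answered using only links with $s\le k+1$. Call it *successful* if the queried group contains link $k+1$. The level increases by one, up to $J$, after a success or after the node's $\lceil g/2\rceil$-th query at that level. Each round raises all levels to their maximum.

Given the past, the location of link $k+1$ at this node is uniform over the groups that the node has not tested at level $k$. Each query thus succeeds with conditional probability at most $2/g$.

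Let $N(q)$ count a node's successes in its first $q$ queries of a phase. Then $\exp(N(q)-4q/g)$ is a supermartingale. By Ville's inequality and a union bound, the maximum of $N(q)-4q/g$ over $q$ and over nodes has expectation at most $1+\ln V$. In addition, at most $1+2q/g$ increases are forced during those $q$ queries. Summing over phases, the final maximum level has expectation at most

$$\bar k=\min\{Q,\ 6Q/g+(T+1)(2+\ln V)\}.$$

Take $J=8\lceil1+\bar k\rceil$. By Markov's inequality, Step 2 and (9), with probability at least $1/2$ every output has squared distance at least $R^2/32$ from the solution. Strong convexity gives $\mathbb E\Delta=\Omega(VLR^2/(gJ^2))$. Hence, for an absolute constant $C_0$,

$$V\kappa\le C_0\,g(1+\bar k)^2\qquad(1\le g\le K).\tag{10}$$

*Step 4: part (a).* Taking $g=1$ in (10) gives $Q=\Omega(\sqrt{V\kappa})$.

Next, give nonzero losses to one node only. That node can simulate the whole network, so (10) applies with $V=1$, $T=0$ and $g=K$. This gives $K+Q=\Omega(\sqrt{K\kappa})$.

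Finally, give that node the scalar components $\frac L2x^2\pm KLRx\,\mathbf 1_{k=k^\star}$, with a uniformly random sign and index $k^\star$. If $Q\le K/2$, the sign remains unseen with probability at least $1/2$. Then $\mathbb E\Delta\ge LR^2/4>\epsilon$. So $Q>K/2$, and (a) follows.

*Step 5: part (c).* By (10), for an absolute constant $C_1$,

$$V\kappa\le C_1\big(Q^2/g+g(T+1)^2\log^2(2V)\big).$$

Choose $g=\lceil2C_1Q^2/(V\kappa)\rceil$, which is at most $K$ when $c$ is small. The first term on the right is then at most $V\kappa/2$. By (a), $g=O(Q^2/(V\kappa))$. Rearranging proves (c).

*Step 6: part (b).* Take $g=1$ and $J=4(T+1)$. Let $\varphi^+$ be $\frac\eta4\|x\|^2$ plus the odd links, and define $\varphi^-$ likewise with the even links. Both functions are nonnegative, $10$-smooth and $(\eta/4)$-strongly convex. Their gradients at $x^\circ$ are opposite, and

$$\|\nabla\varphi^+(x^\circ)\|^2\le20\varphi^+(x^\circ)\le10\eta\le4/J^2.$$

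Choose a cut containing at least $E/2$ edges, and let $d_i'$ be the number of cut edges at node $i$. Set

$$f_{ik}=0,\qquad h_i(x)=\tfrac12d_i'BRJ\,\varphi^\pm(x/R),$$

with the sign given by the side of $i$. Assumption 2 holds with multipliers $\pm\frac12BJ\nabla\varphi^+(x^\circ)$ on the cut edges and zero elsewhere.

In phase $j=0,\dots,T$, give the odd side level $2j+1$ and the even side level $2j+2$. Answer proximal queries using only the node's links up to its level. By parity, every omitted link has index at least two above that level, so Step 2 applies to the returned points. The final levels are at most $J/2$. By (9), $\mathbb E\Delta=\Omega(EBRJ\eta)=\Omega(EBR/J)$, which proves (b). ∎

## 5. Conclusions

Theorems 1 and 2 describe the achievable pairs of oracle and communication complexity for (1) on every connected graph. Reducing the oracle complexity substantially below $\sqrt{VK\kappa}$ requires about $V\kappa/Q$ rounds, even when all nodes have the same objective. This cost exceeds the consensus cost $EBR/\epsilon$ when $Q<VLR/(EB)$, that is, for large smoothness constants or small multipliers.

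For graphs with bounded $\chi$, the bounds differ only by logarithms. Whether the factor $V^{1/\ell}$ can be removed on all graphs is left open. The algorithm assumes that the nodes know $V,E,K,L,R,B$ and $\epsilon$. Its constants have not been optimized, and we make no claim about its practical speed.

## Appendix A. Removing the Logarithms at High Accuracy

The bounds of [1] contain no factor $\log(1/\epsilon)$, so we record a variant without one. It combines Lemma 1 with known techniques, namely sliding [2, 22] and accelerated variance reduction [15, 23]. For all sufficiently small $\epsilon$, it matches Theorem 2(a) and (b) up to absolute constants.

**Proposition 1.** Accuracy $\mathbb E\operatorname{Err}\le\epsilon$ is achievable with $O(K\log(2VK)+\sqrt{(K+V)\kappa})$ oracle calls and $O(EBR/\epsilon+V^{3/2}\sqrt\kappa)$ rounds.

*Proof. Inner routine.* Let $q$ be convex and $L_q$-smooth in the $W$-norm, and let $\phi$ be closed, convex and separable. Given $Z$, put $\phi^Z=\phi+\frac12\|\cdot-Z\|_W^2$. Take $J=\lceil2\sqrt{L_q}\rceil$, $a_j=2j/(J(J+1))$ and $A_j=\sum_{l\le j}a_l$. From $U^0=\hat U^0=Z$, iterate

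$$\begin{aligned}
\bar U^j&=(A_{j-1}\hat U^{j-1}+a_jU^{j-1})/A_j,\\
U^j&=\arg\min_U\ a_j\big[\langle\nabla q(\bar U^j),U\rangle+\phi^Z(U)\big]+\tfrac{1+A_{j-1}}2\|U-U^{j-1}\|_W^2,\\
\hat U^j&=(A_{j-1}\hat U^{j-1}+a_jU^j)/A_j.
\end{aligned}$$

The subproblem is $(1+A_j)$-strongly convex, and $L_qa_j^2\le A_j$. Combining its optimality inequality with the smoothness and convexity of $q$ shows that

$$A_j\big[(q+\phi^Z)(\hat U^j)-(q+\phi^Z)(X^\star)\big]+\tfrac{1+A_j}2\|U^j-X^\star\|_W^2$$

is nonincreasing in $j$. Since $A_J=1$, the outputs $(\hat Z,Z^+)=(\hat U^J,U^J)$ satisfy

$$(q+\phi)(\hat Z)-(q+\phi)(X^\star)+\tfrac12\|\hat Z-Z\|_W^2\le\|Z-X^\star\|_W^2-\|Z^+-X^\star\|_W^2.\tag{11}$$

*Outer method.* Write $\Phi=f+h$. Let $(\mathcal AX)_{ij}=\sqrt{c_{ij}}(x_i-x_j)$, $\Gamma=2BE/\sqrt V$ and $\sigma=\Gamma^2/(VR^2)$. Define $\mathcal G_\Lambda(X)=\Phi(X)-\Phi^\star+\langle\Lambda,\mathcal AX\rangle$. By (2) and Cauchy–Schwarz, $\operatorname{Err}\le\max_{\|\Lambda\|\le\Gamma}\mathcal G_\Lambda$.

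Epoch $s$ ends at iteration $T_s=T_{s-1}+m_s$, where $T_0=0$, $m_1=1$, and $m_s=\min\{T_{s-1},\lceil\sqrt{VK}\rceil\}$ for $s\ge2$. Stop at the first $T_s\ge9\sqrt{V\kappa}$, and call it $N$. For $t$ in epoch $s$, put

$$\alpha_t=\frac t{8L},\quad C_t=\frac{t(t+1)}{16L},\quad\beta_s=\frac{C_{T_{s-1}}}{2m_s},\quad\omega_t=C_t-(T_s-t)\beta_s\ge\frac{C_t}2,\quad\omega_t^-=\omega_t-\alpha_t-\beta_s\ge0.$$

Start from $Y^0=Z^0=X^0$ and $\Lambda^0=0$. With the snapshot $\tilde X=Y^{T_{s-1}}$, set

$$X^t=(\omega_t^-Y^{t-1}+\beta_s\tilde X+\alpha_tZ^{t-1})/\omega_t.$$

Let $G^t=\nabla f_S(X^t)$, where $f_S$ is as in (3) with $\lceil24m_s/V\rceil$ samples per node. Obtain $(\hat Z^t,Z^t)$ from the inner routine at $Z^{t-1}$, with

$$q=\tfrac12(V^2+\sigma\alpha_t^2)\|\cdot\|_{\mathcal L}^2,\qquad\phi=\alpha_t\big(h+\langle G^t+\mathcal A^\top\Lambda^{t-1},\cdot\rangle\big).$$

Then set $\Lambda^t=\Lambda^{t-1}+\sigma\alpha_t\mathcal A\hat Z^t$ and $Y^t=X^t+(\alpha_t/\omega_t)(\hat Z^t-Z^{t-1})$.

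*Accuracy.* We have $L\alpha_t^2\le\omega_t/2$. Smoothness and convexity give the following inequality, in which terms of zero weight are omitted:

$$\begin{aligned}
\omega_t\mathcal G_\Lambda(Y^t)\le{}&\omega_t^-\mathcal G_\Lambda(Y^{t-1})+\beta_s\mathcal G_\Lambda(\tilde X)-\beta_sD_f(\tilde X,X^t)+\tfrac14\|\hat Z^t-Z^{t-1}\|_W^2\\
&+\alpha_t\big[\langle\nabla f(X^t),\hat Z^t-X^\star\rangle+h(\hat Z^t)-h(X^\star)+\langle\Lambda,\mathcal A\hat Z^t\rangle\big].
\end{aligned}$$

Let $\Psi_t=\|Z^t-X^\star\|_W^2+\|\Lambda^t-\Lambda\|^2/(2\sigma)$ and $\xi=G^t-\nabla f(X^t)$. Inserting (11) and expanding the dual update yields

$$\omega_t\mathcal G_\Lambda(Y^t)\le\omega_t^-\mathcal G_\Lambda(Y^{t-1})+\beta_s\mathcal G_\Lambda(\tilde X)+\Psi_{t-1}-\Psi_t+e_t,\tag{12}$$

where

$$e_t=-\alpha_t\langle\xi,\hat Z^t-X^\star\rangle-\tfrac14\big(\|\hat Z^t-Z^{t-1}\|_W^2+V^2\|\hat Z^t\|_{\mathcal L}^2\big)-\beta_sD_f(\tilde X,X^t).$$

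With $H=W+V^2\mathcal L$, the sum of the two squared norms is at least $\|\hat Z^t-H^{-1}WZ^{t-1}\|_H^2$. Lemma 1, with $\mu=1$ and $\rho=V^2$, gives $(H^{-1})_{ii}\le6/V$. For $s\ge2$ we have $t\le2T_{s-1}$, so conditionally on the past,

$$\mathbb Ee_t\le\alpha_t^2\,\mathbb E\|\xi\|_{H^{-1}}^2-\beta_sD_f(\tilde X,X^t)\le\Big(\frac{L\alpha_t^2}{2m_s}-\beta_s\Big)D_f(\tilde X,X^t)\le0.$$

For $s=1$ we have $X^1=\tilde X$, so $\xi=0$ and $e_1\le0$.

Within an epoch $\omega_t^-=\omega_{t-1}$, except at its first step, where $\omega_t^-+m_s\beta_s=C_{T_{s-1}}$. Hence (12) telescopes to $C_N\mathcal G_\Lambda(Y^N)\le\Psi_0+\sum_te_t$. The $e_t$ do not depend on $\Lambda$. Maximizing over $\Lambda$ and then taking expectations gives

$$\mathbb E\operatorname{Err}(Y^N)\le\frac{4.5\,VR^2}{C_N}\le\epsilon.$$

*Cost.* There are $O(\log(2VK)+N/\sqrt{VK})$ epochs, and epoch $s$ uses $O(K+m_s)$ oracle calls. Iteration $t$ uses $O(V+\alpha_t\sqrt\sigma)$ rounds. Since $N\le18\sqrt{V\kappa}$ and $C_N\sqrt\sigma=O(EBR/\epsilon)$, the stated bounds follow. ∎
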